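# Status hierarchy and cooperation in large groups: A square-root law and the price of negotiation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Lee, Chang and Chiang (2020), which extends Mark (2018), cooperators contribute with probability equal to the reaching centrality of their group's hierarchy, and defectors neither lead nor contribute. Their two-level hierarchy protects cooperation only in groups whose size $n$ is of the order of the benefit-to-cost ratio $b/c$. This paper keeps their game and allows hierarchies of any shape. Members draw independent signals and choose superiors anonymously, possibly using a public tally of status grades. The group may redraw the result, and defectors may send any signal.

One round of deference to a random member stabilizes cooperation in groups of order $(b/c)^2$. Up to a logarithmic factor, no protocol of this kind does better if its numbers of grades and expected rounds are bounded and its cooperation level is bounded away from zero. For larger groups, the least expected number of rounds needed to stabilize nearly full cooperation is
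$$\exp\{(6+o(1))\,n\,(c/b)^2\},$$
provided that $c/b\to0$, $n(c/b)^2/\log n\to\infty$, and the number of grades is bounded. The main tool is a bound, valid for all these protocols, showing that long chains of indispensable superiors obey the tail estimate of the birthday problem.

## 1 INTRODUCTION

A theory of human cooperation has to account for large groups, and status hierarchy is a natural candidate. Mark (2018) gave this idea an evolutionary form: cooperators signal until they have one leader or none, and contribute only in the first case. Lee, Chang and Chiang (2020) objected that real hierarchies take many shapes and that repeated signaling is not free. They stopped the signaling after one round and let a network measure of hierarchy set the probability of contributing.

In both models, the range of cost-to-benefit ratios that sustains cooperation vanishes as the group grows. Lee et al. close by asking how deeper and non-transitive structures would change the picture. They also stress the cost of negotiating a hierarchy, though neither model says how much negotiation can achieve. Together these raise one question. *How large a group can be held together by a hierarchy that its members form themselves, and how long must they negotiate to form it?*

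I study this question for a class of *status protocols* that contains both earlier models. In each round, members draw independent signals and then choose superiors independently and anonymously. A member's chance of deferring to someone in a given set may depend on his own signal, on the signals in that set, and on the group's tally of $S$ status grades. The group draws $T$ independent rounds on average and adopts one. Defectors never lead, but they may imitate any signal.

There are three findings.

1. **Depth squares the size of the group.** If everyone defers to one random member, once, then cooperation is stable and is favored by weak selection for $c/b$ up to order $n^{-1/2}$ (Theorem 1). The two-level threshold is of order $n^{-1}$.
2. **Every protocol faces the same ceiling.** If the cooperation level is bounded away from zero, the critical ratio is $O\big(\sqrt{(\log T+S\log n)/n}\big)$. At a fixed $c/b$, a large group needs either exponentially many rounds or a number of grades proportional to its size (Theorem 3 and its corollary).
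3. **The price of negotiation has an exact exponent.** Suppose $c/b\to0$ and $n(c/b)^2$ is much larger than $S\log n$. Stable and nearly full cooperation then requires $\log T\ge(6-o(1))n(c/b)^2$. Random deference with a suitable acceptance rule attains this bound (Theorem 4).

## 2 SOCIAL HIERARCHY AND GROUP SIZE: AN EVOLUTIONARY ACCOUNT

### 2.1 Status hierarchy and the influence of one member

Other models connect leadership to group size through enforcement (Hooper, Kaplan and Boone, 2010) or the cost of reaching consensus (Perret, Hart and Powers, 2020). In Mark's account, a defector loses only because his refusal to lead may damage the hierarchy from which he benefits. Stability therefore depends on how much one member matters.

Square-root limits on individual influence are familiar when noise hides a person's behavior (Fudenberg, Levine and Pesendorfer, 1998; Al-Najjar and Smorodinsky, 2000). Those bounds do not apply here, because cooperators never fail to lead. Indeed, a line of command imposed from outside has a critical ratio bounded away from zero (Section 3.1). The obstacle found below lies in *forming* such a line.

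### 2.2 The model of Lee, Chang and Chiang: contributions, limitations, and the present extension

Lee et al. score a hierarchy by the reaching centrality of Mones, Vicsek and Vicsek (2012). They apply it to two-level networks, where a follower can be replaced by a defector at no loss. The measure itself counts indirect command as well. In a deeper network, a defector in the middle cuts off everyone who can be reached only through him. The task is thus to find how many indispensable intermediaries a protocol can produce.

The closest mathematical work concerns random trees and percolation. Addario-Berry, Devroye and Janson (2013) prove sub-Gaussian height bounds for conditioned Galton–Watson trees. Hermon and Hutchcroft (2021) control percolation clusters with many bridges on arbitrary graphs, and Hutchcroft (2020) obtains sharp estimates for long, thin clusters under the triangle condition. The present problem needs the exact constant in the exponent, for directed networks and with no structural condition on the rule. Theorem 2 supplies this, and I know of no earlier result that does.

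Its proof borrows several ideas:

- random thresholds (Sellke, 1983; Kempe, Kleinberg and Tardos, 2003);
- decomposition at pivotal points (Menshikov, 1986);
- the ghost field (Aizenman and Barsky, 1987);
- the expression of pivotal counts as fluctuations of an exploration (Aizenman, Kesten and Newman, 1987; O'Donnell and Servedio, 2007).

## 3 THE MODEL

Section 3.1 defines the protocols and Section 3.2 treats the simplest deep one. Sections 3.3 and 3.4 bound all protocols, and Section 3.5 shows that the bound is attained. Logarithms are natural and all rules are measurable.

### 3.1 Status protocols and the critical ratio $\kappa$

A hierarchy is a directed graph $G$ on $n\ge2$ members. An arc $u\to v$ means that $u$ is a superior of $v$. Let $r_u$ be the number of other members reachable from $u$, and let $r_{\max}=\max_u r_u$. The reaching centrality is
$$\mathrm{GRC}(G)=\frac{n\,r_{\max}-\sum_u r_u}{(n-1)^2}\in[0,1].\tag{1}$$

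A **status protocol** has three parts, each of which may depend on $n$.

**(P1) Signals.** Members draw independent signals $x_v$ from a common distribution on a standard Borel space. The space is divided into $S\le n$ *grades*. The *tally* lists the number of members in each grade.

**(P2) Deference.** Given any vector of signals, members choose their sets of superiors independently. For $v\notin A$, the probability that $v$ chooses at least one superior in $A$ depends only on $x_v$, the multiset of signals in $A$, and the tally. With the tally fixed, write it as $g(x_v,A)$.

**(P3) Negotiation.** Independent rounds of (P1) and (P2) are drawn until a stopping time with finite mean $T\ge1$. One of the networks drawn is then adopted. Both decisions may use everything seen so far.

With $S=1$, this includes every rule that places arcs independently according to an arbitrary function of the two members' signals. With finitely many signals, each its own grade, it includes every anonymous rule of individual choice, such as "pick exactly one member of the next grade up." The model of Lee et al. has $S=2$ and $T=1$: members signal high with probability $1/n$, and the low defer to all the high. Mark's model adds a stopping rule.

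The game is unchanged. A defector defers according to (P2), but he does not lead, so the arcs leaving him are removed from the adopted network. Each cooperator then contributes with probability equal to the GRC of what remains. A contribution costs $c$ and yields $b$, shared equally by the $n$ members. Defectors never contribute. I let a defector choose his signals freely, since otherwise a protocol could simply assign him a signal that no cooperator uses.

Let $H>0$ be the expected GRC in a group of cooperators; call it the *cooperation level*. Let $H'$ be the supremum, over his signaling strategies, of the expected GRC with one defector in a uniformly random position. Under random mixing with rare defectors,
$$W(C)=c+H(b-c),\qquad W(D)=c+H'\,\frac{n-1}{n}\,b.$$
Cooperation is **stable** if $W(C)>W(D)$, that is, if
$$\frac cb<\kappa:=\frac1n+\frac{n-1}{n}\cdot\frac{H-H'}{H}.\tag{2}$$

For the two-level model, $\kappa\sim e/((e-1)n)$ (Appendix 5.1), so its largest stable group has about $1.58\,b/c$ members. For comparison, suppose an outside authority places everyone in one line. Then $H\to1/2$ and
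$$H'\to\int_0^1\Big[\max(x,1-x)-\frac{x^2+(1-x)^2}{2}\Big]dx,$$
which gives $\kappa\to1/6$.

Write $G^v$ for $G$ with the arcs leaving $v$ removed, and put
$$\delta_v=r_{\max}(G)-r_{\max}(G^v)\ge0.$$
Removing arcs cannot increase any $r_u$, so $\mathrm{GRC}(G)-\mathrm{GRC}(G^v)\le n\delta_v/(n-1)^2$. A defector who signals like a cooperator leaves the law of the adopted network unchanged. Hence every protocol satisfies
$$(n-1)H\kappa\le1+\frac1n\,\mathbb E\sum_v\delta_v.\tag{3}$$

### 3.2 Random deference in a single round

Under **random deference** there is only one signal. Each member $v$ picks $f(v)$ uniformly from the whole group and takes $f(v)$ as his only superior, or has none if $f(v)=v$. Thus $S=1$ and $g(x,A)=|A|/n$.

Let $\rho_t$ be the number of other members who reach $t$, so that $\sum_u r_u=\sum_t\rho_t$. Each of them has a unique simple path to $t$, which at most $\rho_t$ members can cut. Therefore
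$$\sum_v\sum_u\big(r_u(G)-r_u(G^v)\big)\le\sum_t\rho_t^2.$$
By (1), (2) and $H\le1$, random deference with any stopping rule satisfies
$$\kappa\ge\frac1{n^2}\,\mathbb E\Big[\sum_v\delta_v-\frac1n\sum_t\rho_t^2\Big]\tag{4}$$
whenever the right side is nonnegative.

Say that *weak selection favors cooperation* if, in the weak-selection Moran process on a finite well-mixed population, a single cooperator is more likely to take over than a single defector. This holds when $\sum_{j=0}^{n-1}(\pi^C_j-\pi^D_j)>0$, where $\pi_j^C$ and $\pi_j^D$ are the payoffs with $j$ cooperating co-players (Kurokawa and Ihara, 2009; Gokhale and Traulsen, 2010).

**Theorem 1.** *For one round of random deference, $H\to0.7578\ldots$ as $n\to\infty$. There is a constant $a>0$ such that, for all large $n$ and all $c/b\le a/\sqrt n$, cooperation is stable and is favored by weak selection.*

*Proof.* The birthday calculation gives
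$$\mathbb P(\rho_t\ge j)=\prod_{i=1}^j(1-i/n)\le e^{-j^2/2n},$$
so $\mathbb E\rho_t^2=O(n)$. Also, $r_{\max}+1$ is the size of the largest component of the random mapping $f$. Its mean is asymptotic to $0.7578\ldots n$ (Flajolet and Odlyzko, 1990). The limit of $H$ follows from (1).

Fix $v$ and let $J$ consist of $v$ and everyone he reaches. By Cayley's and Stirling's formulas, uniformly for $0.3n\le j\le0.4n$,
$$\mathbb P\big(|J|=j,\ f(v)\notin J\big)=\binom{n-1}{j-1}\frac{j^{j-2}(n-j)^{n-j+1}}{n^n}=\Theta(n^{-3/2}).$$
Given $J$ and this event, $f$ is a uniform mapping on the other $n-j$ members, and $f(v)$ is an independent uniform point among them. Since $0.7578>0.7$, there is a probability bounded away from zero that $f(v)$ lies in a component of size at least $0.7(n-j)$. In that case
$$r_{\max}(G)+1\ge0.79n,\qquad r_{\max}(G^v)\le0.7n.$$
Summing over $j$ and $v$ gives $\mathbb E\sum_v\delta_v=\Omega(n^{3/2})$. By (4), $\kappa=\Omega(n^{-1/2})$.

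Finally, let $H_k$ be the expected GRC with $k$ defectors. Then
$$\pi_j^C=c+H_{n-1-j}\Big(\frac{(j+1)b}{n}-c\Big),\qquad \pi_j^D=c+H_{n-j}\frac{jb}{n}.$$
The sum of the differences telescopes to $bH-c\sum_{k<n}H_k$. Appendix 5.2 shows that $\sum_kH_k=O(\sqrt n)$, which completes the proof. ∎

### 3.3 A birthday bound for every protocol

Under random deference, a chain of superiors runs into itself after about $\sqrt n$ steps. A more elaborate rule could avoid such collisions, for instance by always deferring upward along a scale. This section shows that the birthday bound holds even so.

Fix a root $s$ and consider the members reachable from it. Say that $u$ *dominates* $v$ if every path from $s$ to $v$ contains $u$. This is the ancestor relation of a tree rooted at $s$, the *dominator tree*. Let $D_u$ be the set dominated by $u$, including $u$. Two standard facts will be used.

**(D1)** An arc from a reachable member outside $D_u$ into $D_u$ must end at $u$.

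**(D2)** The member $u$ reaches all of $D_u$ within $D_u$. If $w\in D_u\setminus\{u\}$, then $u$ reaches all of $D_u\setminus D_w$ within $D_u\setminus D_w$.

The first is immediate from the definition. For the second, take a simple path from $s$ (avoiding $w$ in the second case) and apply (D1) to its part after $u$.

Now take any sequence of distinct members $v_1,\dots,v_k$, called *gates*. The *block* $B_j$ consists of $v_j$ and everyone reachable from $v_j$ without entering an earlier block or a later gate. Let $\ell_j$ be the height, in edges, of the dominator tree of the induced graph $G[B_j]$ rooted at $v_j$. Define the **elongation** of $G$ by
$$\mathcal E_m(G)=\max_{k\le m}\ \max_{v_1,\dots,v_k}\ \sum_{j=1}^k\frac{\ell_j^2}{2|B_j|}.$$

**Theorem 2.** *Let $Q=(e^2n/S)^{S/2}$. For one round of any status protocol and any $m\ge1$,*
$$\mathbb E\,e^{\mathcal E_m}\le Q\,n^{7m}.\tag{5}$$
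*Consequently, the adopted network satisfies*
$$\mathbb E\,\mathcal E_m\le\log T+\log Q+7m\log n.\tag{6}$$

In particular, the probability that one round produces a dominator tree of height at least $\ell$, from any root, is at most $Qn^7e^{-\ell^2/2n}$. Random deference shows that the constant $1/2$ in the exponent cannot be improved.

*Proof.* The value of $e^{\mathcal E_m}$ for the adopted network is at most its sum over all rounds drawn. So (6) follows from (5) by Wald's identity and Jensen's inequality. It remains to prove (5).

**Step 1: counting chains.** Call a gate $v_i$ *linked* if it has a superior in $B_{i-1}$ and none in an earlier block. A gate sequence has *pattern* $\mathbf k=(k_1,\dots,k_p)$ if it consists of $p$ consecutive runs, the $j$th being one unrestricted gate followed by $k_j$ linked gates. Let $N_j$ be the total size of the blocks of run $j$.

For $\theta\in[0,1)$ put
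$$\beta(\theta)=\frac{\theta}{1-\theta},\qquad z(\theta)=(1-\theta)e^\theta\le1-\frac{\theta^2}2.$$
With the convention $0^0=1$, define
$$Z(\boldsymbol\theta,\mathbf k)=\sum_{\text{sequences with pattern }\mathbf k}\ \prod_{j=1}^p\beta(\theta_j)^{k_j}z(\theta_j)^{N_j}.$$
Steps 2–4 will show that
$$\mathbb E Z(\boldsymbol\theta,\mathbf k)\le Q(2n^3)^p\quad\text{if every }\theta_j\in\{0\}\cup[1/n,1).\tag{7}$$

To see that this suffices, fix gates $v_1,\dots,v_p$. In each block choose a chain of $\ell_j$ non-root members of its dominator tree. Insert any subset of this chain, in order, as new gates directly after $v_j$.

The inserted members have no superiors in earlier original blocks, since otherwise they would belong to those blocks. By (D1) and (D2) applied in $G[B_j]$, they split $B_j$ into the differences of successive dominated sets, and each of them is linked. The new sequence therefore has $N_j=|B_j|$. Summing over all subsets gives
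$$\prod_j(1-\theta_j)^{-\ell_j}z(\theta_j)^{|B_j|}\le\sum_{\mathbf k\in\{0,\dots,n-1\}^p}Z(\boldsymbol\theta,\mathbf k).$$

Choose $\theta_j=\ell_j/|B_j|<1$. The logarithm of the $j$th factor on the left is
$$|B_j|\big[\theta_j+(1-\theta_j)\log(1-\theta_j)\big]\ge\frac{\ell_j^2}{2|B_j|}.$$
Each $\theta_j$ has at most $n^2/2$ possible values. Summing (7) over these values, over $\mathbf k$, and over $p\le m$ gives
$$\mathbb Ee^{\mathcal E_m}\le Q\sum_{p\le m}n^{6p}\le Qn^{7m}.$$

**Step 2: thresholds and Poisson points.** Fix the signals and a gate sequence. The blocks can be found by growing a set from $\emptyset$. Add the next gate, then repeatedly add all non-gates with a superior in the current set, and move to the next gate when there are none. This produces sets $\emptyset=A_0\subset A_1\subset\cdots$.

For each member $u$, record the first $t$ such that $u\notin A_t$ and $u$ has a superior in $A_t$, or record that there is no such $t$. The record determines all the sets $A_t$, the blocks, and which gates are linked.

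By (P2), the probability of a given feasible record is a product over members. The factor for $u$ is $g(x_u,A_t)-g(x_u,A_{t-1})$ if $t$ is recorded. Otherwise it is $1-g(x_u,A_t)$, where $A_t$ is the last set not containing $u$.

The same product results if we give members independent uniform thresholds $\xi_u\in(0,1]$ and read "$u$ has a superior in $A$" as "$\xi_u\le g(x_u,A)$." By linearity of expectation, $\mathbb EZ$ can be computed in this threshold model. There $Z$ is a nonnegative symmetric function of the points $(x_u,\xi_u)$.

Condition on the grades, with tally $(n_\sigma)$. Extend $g$ to all finite multisets by setting $g(x,A)=1$ whenever $A$ together with $x$ exceeds the tally in some grade. The extension is still increasing in $A$.

Let $\nu=\sum_\sigma n_\sigma\nu_\sigma$, where $\nu_\sigma$ is the law of a point of grade $\sigma$. Its total mass is $n$. A Poisson process of intensity $\nu$, conditioned on having tally $(n_\sigma)$, has the law of our points. By Stirling's bound and the AM–GM inequality, the conditioning event has probability at least
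$$\prod_{n_\sigma\ge1}(e\sqrt{n_\sigma})^{-1}\ge1/Q.$$
It therefore suffices to prove $\mathbb EZ\le(2n^3)^p$ for the unconditioned Poisson process.

**Step 3: an inequality for one block.** For a finite multiset $A$ of points, let $R(A)=\{(x,\xi):\xi\le g(x,A)\}$. A *state* is a pair $(A,W)$ with $W\subseteq R(A)$, where $W$ is the region already examined.

From a state, reveal the Poisson points in $R(A)\setminus W$, replace $W$ by $R(A)$, and add the revealed points to $A$. Repeat until no point appears. Call the outcome $(A^*,W^*)$. Let $X$ be the number of points added and $Y=\nu(W^*\setminus W)$ the newly examined mass.

Each region is chosen on the basis of earlier regions only. Hence the process outside $W^*$ is still Poisson given the exploration. For the same reason, each step multiplies the running value of $(1-\theta)^Xe^{\theta Y}$ by a factor of conditional mean one. This quantity is at most $e^n$, so
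$$\mathbb E\big[(1-\theta)^Xe^{\theta Y}\big]=1.\tag{8}$$

Fix $\theta\in(0,1)$ and write $z=z(\theta)$ and $\beta=\beta(\theta)$. On states, define a function $\psi$ and a positive linear operator $\mathcal L$ by
$$\psi(A,W)=\mathbb E z^{X+1},\qquad \mathcal LF(A,W)=\mathbb E\Big[z^{X+1}\int_{W^*\setminus W}F(A^*+y,W^*)\,\nu(dy)\Big].$$

An extra point $y\notin W$ is picked up by the exploration exactly when $y\in W^*$. Because $R$ is increasing, the order in which points are added does not affect the outcome. So in that case we may finish the original exploration and then continue from $(A^*+y,W^*)$.

The Mecke formula (Last and Penrose, 2017, Chapter 4) states that a Poisson process $\eta$ satisfies
$$\mathbb E\sum_{y\in\eta}\Phi(y,\eta)=\int\mathbb E\,\Phi(y,\eta+y)\,\nu(dy)\qquad(\Phi\ge0).$$
Applied to the points picked up, it gives $\mathbb E[Xz^{X+1}]=\mathcal L\psi$. Since $\mathcal L1=\mathbb E[Yz^{X+1}]$, we obtain
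$$\mathcal L(1-\psi)=\mathbb E\big[(Y-X)z^{X+1}\big].\tag{9}$$

Now rewrite (8) as $1-\theta=\mathbb E[z^{X+1}e^{\theta(Y-X-1)}]$. Using $e^t\ge1+t$ and then (9),
$$1-\theta\ge(1-\theta)\psi+\theta\,\mathcal L(1-\psi).$$
Equivalently,
$$\beta\,\mathcal L(1-\psi)\le1-\psi\tag{10}$$
at every state, whatever the protocol. Since $\psi\le z$, we have $\psi\le1\le(1-\psi)/(1-z)$. Iterating (10) gives
$$\beta^k\mathcal L^k\psi\le\frac1{1-z}\le\frac2{\theta^2}\qquad(k\ge0).\tag{11}$$

**Step 4: joining the blocks.** Apply the Mecke formula once for each gate. The sum over distinct gates becomes an integral over points $y_1,y_2,\dots$ against $\nu$, and the non-gates form an independent Poisson process.

If the exploration of block $i-1$ ends at $(A,W)$, then block $i$ is the exploration from $(A+y_i,W)$ and has size $X+1$. The first block starts from $(\{y_1\},\emptyset)$. The gate $y_{i+1}$ is linked exactly when it lies in the region newly examined during block $i$.

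Conditionally on the earlier runs, run $j$ therefore contributes
$$\int\beta(\theta_j)^{k_j}\,(\mathcal L^{k_j}\psi)(A+y,W)\,\nu(dy),$$
where $\mathcal L$ and $\psi$ use the parameter $\theta_j$. By (11), this is at most $2n/\theta_j^2\le2n^3$ when $\theta_j\ge1/n$. When $\theta_j=0$, it equals $n$ if $k_j=0$ and zero otherwise. Integrating out the runs from last to first proves (7). ∎

### 3.4 The ceiling on cooperation

The next lemma converts elongation into a bound on the harm a defector can do. A cut near the bottom loses few members, while a cut near the top leaves a large hierarchy intact below it. This trade-off produces the constant $6$.

**Lemma.** *For every directed graph on $n$ members and every integer $K\ge2$, with $\mathcal E=\mathcal E_{4K^2}(G)$,*
$$\sum_v\delta_v\le\Big(\frac1{\sqrt6}+\frac3{\sqrt K}\Big)n^{3/2}\sqrt{\mathcal E}+(4K^2+1)n.$$

*Proof.* Choose $s$ with $r_s=r_{\max}$. Its dominator tree has $N=r_{\max}+1\le n$ members. Put $d_v=|D_v|$. Members outside the tree have $\delta_v=0$. In $G^v$, the root still reaches everyone in the tree outside $D_v$, and any $w\in D_v\setminus\{v\}$ still reaches $D_w$. Hence
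$$\delta_v\le d_v,\qquad \delta_v\le N-d_w\quad(w\in D_v\setminus\{v\}).\tag{12}$$
Let $U=\{v:d_v>n/K\}$.

*Members outside $U$.* The rest of the tree is a disjoint union of sets $D_u$ with $d_u\le n/K$. For the gates $(s,u)$, or the single gate $s$ if $u=s$, the block of $u$ is $D_u$. Domination among members of $D_u$ persists when $u$ is taken as the root. So this subtree has height at most $\sqrt{2\mathcal En/K}$. Counting each member once for each of its dominators outside $U$ gives
$$\sum_{v\notin U}\delta_v\le n\big(1+\sqrt{2\mathcal En/K}\big).\tag{13}$$

*Cutting $U$ into segments.* If $U$ is nonempty, it is a subtree containing $s$ with fewer than $K$ leaves. Split it, just below its branching vertices, into at most $2K$ disjoint downward paths. Split each path further according to the value of $\lceil Kd_v/n\rceil$. This gives at most $2K^2$ *segments*, along each of which $d_v$ varies by at most $n/K$.

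Take the first and last member of each segment as gates. List them in depth-first preorder of $U$, visiting siblings in increasing order of $d_v$. There are at most $4K^2$ gates, and together they contribute at most $4K^2n$ to $\sum_v\delta_v$. By (D1):

$(\ast)$ If $u$ is a gate, the block of any gate outside $D_u$ is disjoint from $D_u$.

Consider a segment $\sigma$ with first member $u_\sigma$, last member $u'_\sigma$, and $L_\sigma\ge1$ interior members. Let $B_\sigma$ be the block of $u_\sigma$. All earlier gates lie outside $D_{u_\sigma}$, and $u_\sigma$ is the only gate in $D_{u_\sigma}\setminus D_{u'_\sigma}$. By $(\ast)$ and (D2), this set lies in $B_\sigma$. The interior members thus form a dominator chain in that block, and
$$\sum_\sigma L_\sigma^2/|B_\sigma|\le2\mathcal E.\tag{14}$$
Put $w_\sigma=\min(d_{u'_\sigma},\,N-d_{u_\sigma})$. By (12), each interior member has $\delta_v\le w_\sigma+n/K$.

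*Bounding the weights.* I claim that, for $y>0$, if the family $\mathcal F=\{\sigma:w_\sigma\ge y\}$ is nonempty, then
$$\sum_{\sigma\in\mathcal F}|B_\sigma|\le N-2y.\tag{15}$$

Call $\sigma\in\mathcal F$ *lowest* if $D_{u'_\sigma}$ contains no segment of $\mathcal F$. This set has at least $y$ members, and by $(\ast)$ all blocks of $\mathcal F$ miss it. Two lowest segments give two disjoint such sets, which proves (15) in that case.

If there is only one lowest segment, all of $\mathcal F$ lies on one path from the root. Let $u$ be the first member of its highest segment. We need a second missed set, lying outside $D_u$.

- Suppose all gates outside $D_u$ precede $u$. By (D2), their blocks cover the tree outside $D_u$. This set has $N-d_u\ge y$ members.
- Otherwise, $u$ or one of its ancestors has a later sibling $u''$ in $U$. Then $u''$ is a gate, and the ordering gives $d_{u''}\ge d_u\ge y$. By $(\ast)$, all blocks of $\mathcal F$ miss $D_{u''}$.

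This proves (15). It follows that
$$\sum_\sigma w_\sigma^2|B_\sigma|\le\int_0^{N/2}2y(N-2y)\,dy=\frac{N^3}{12}.$$
By (14) and the Cauchy–Schwarz inequality,
$$\sum_\sigma L_\sigma\Big(w_\sigma+\frac nK\Big)\le\sqrt{2\mathcal E}\;n^{3/2}\Big(\frac1{\sqrt{12}}+\frac1K\Big).$$
Adding (13) and the contribution of the gates proves the lemma. ∎

**Theorem 3.** *For every status protocol and every integer $K\ge2$,*
$$(n-1)H\kappa\le\Big(\frac1{\sqrt6}+\frac3{\sqrt K}\Big)\sqrt{n\Lambda}+5K^2,$$
*where*
$$\Lambda=\log T+\frac S2\log\frac{e^2n}{S}+28K^2\log n.$$

*Proof.* Insert the lemma in (3). By (6) and Jensen's inequality, $\mathbb E\sqrt{\mathcal E_{4K^2}}\le\sqrt\Lambda$. Finally, $4K^2+2\le5K^2$. ∎

**Corollary.** *Fix $h>0$ and consider stable protocols with $H\ge h$.*

*(a) If $S$ and $T$ are bounded, then $n=O\big((b/c)^2\log(b/c)\big)$ as $b/c\to\infty$.*

*(b) For each fixed $c/b>0$ there is $\varepsilon>0$ such that, for all large $n$, either $T\ge e^{\varepsilon n}$ or $S\ge\varepsilon n$.*

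*Proof.* Take $K=2$. In (a), the theorem gives $c/b=O(\sqrt{\log n/n})$. In (b), if both alternatives fail, then
$$\Lambda/n\le\varepsilon+\tfrac\varepsilon2\log(e^2/\varepsilon)+o(1).$$
For small $\varepsilon$ this forces $\kappa<c/b$. ∎

### 3.5 Repeated negotiation

The leading constant in Theorem 3 is exact, and the rule of Section 3.2 attains it.

**Theorem 4.** *Let $\gamma=c/b$ depend on $n$, with $\gamma\to0$ and $n\gamma^2/\log n\to\infty$.*

*(a) Every sequence of stable protocols with $H\to1$ and $S\log n=o(n\gamma^2)$ satisfies*
$$\log T\ge(6-o(1))\,n\gamma^2.$$

*(b) Random deference with a suitable acceptance rule is stable for large $n$, has $H\to1$, and satisfies*
$$\log T\le(6+o(1))\,n\gamma^2.$$

*Proof.* (a) For fixed $K$ we have $\Lambda=\log T+o(n\gamma^2)$ and $n\gamma\to\infty$. Theorem 3 and $\kappa>\gamma$ give
$$\liminf\frac{\log T}{n\gamma^2}\ge\Big(\frac1{\sqrt6}+\frac3{\sqrt K}\Big)^{-2}.$$
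Now let $K\to\infty$.

(b) Fix $K\ge3$ and $\varepsilon>0$; implied constants may depend on them. For $1\le j\le K$ put
$$\alpha_j=\frac{\min(j-1,K-j)}K,\qquad V_K=\frac1K\sum_j\alpha_j^2,\qquad\lambda=\frac{(1+\varepsilon)\gamma}{V_K}.$$
Choose integers $n_j$, each within $1$ of $n/K$, with sum $n$. Set $\ell_j=1+\lfloor\lambda\alpha_jn/K\rfloor$, so that $\ell_j=o(n_j)$.

The group accepts the first network of the following form. It is a tree spanning the group, and it has a path from the root made of $K$ consecutive stretches. The $j$th stretch has $\ell_j$ members. Together with the subtrees hanging from it off the path, it has $n_j$ members.

*Number of rounds.* There are $\ell q^{\,q-\ell-1}$ forests on $q$ labeled members with $\ell$ specified roots. The number of acceptable trees with a distinguished path is therefore
$$n!\prod_j\frac{(n_j)_{\ell_j}\,\ell_j\,n_j^{\,n_j-\ell_j-1}}{n_j!},$$
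where $(q)_\ell=q(q-1)\cdots(q-\ell+1)$. A path from the root is determined by its end, so each tree is counted at most $n$ times. Each rooted tree has probability $n^{-n}$. By Stirling's formula, the acceptance probability is at least
$$n^{-O(1)}\prod_j\frac{(n_j)_{\ell_j}}{n_j^{\ell_j}}.$$
Hence
$$\log T\le(1+o(1))\sum_j\frac{\ell_j^2}{2n_j}+O(\log n)=(1+o(1))\frac{(1+\varepsilon)^2}{2V_K}\,n\gamma^2.\tag{16}$$

*Cooperation level.* A tree is its own dominator tree, so $\max_t\rho_t^2\le2n\mathcal E_1$. By (6) and (16),
$$\mathbb E\max_t\rho_t^2=O(n^2\gamma^2).$$
Since $r_{\max}=n-1$, formula (1) gives $H\ge1-O(\gamma)$.

*Stability.* Let $v$ lie in stretch $j$. In $G^v$, nobody reaches more than $\max(n_1+\dots+n_j,\ n_j+\dots+n_K)$ members. So $\delta_v\ge n\alpha_j-K-1$, and
$$\sum_v\delta_v\ge(1-o(1))\lambda V_Kn^2.$$
By (4),
$$\kappa\ge(1-o(1))(1+\varepsilon)\gamma-O(\gamma^2)>\gamma$$
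for large $n$.

Finally, $V_K\to\int_0^1\min(x,1-x)^2\,dx=1/12$. Letting $K\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $n$, the bound (16) proves (b). ∎

## 4 General Discussion

### 4.1 Implications

Lee et al. asked whether richer structures help or hinder cooperation. They can help by a full power of $b/c$, and the rule that achieves this requires no ability to assess others. Random deference works because it makes about $\sqrt n$ members indispensable to a large part of the group. A defector has a correspondingly large chance of damaging the hierarchy on which his own payoff depends.

Sophistication adds little. With a bounded number of grades, even continuous signals and arbitrary pairwise judgments cannot improve the exponent in Theorem 4. Negotiation also has steeply diminishing returns. In the range of that theorem, the largest sustainable group has
$$n\sim\tfrac16\,(b/c)^2\log T,$$
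so doubling the group roughly squares the number of rounds.

Within this game, then, redrawing a hierarchy is not a plausible route to cooperation on a very large scale. A large cooperative group needs something more, such as finely divided public ranks or a structure that is built up and retained over time.

### 4.2 Limitations and future directions

For bounded $T$ and $S$, Theorems 1 and 3 differ by a factor $\sqrt{\log n}$ in the critical ratio. I have not closed this gap. The comparison with the two-level model is asymptotic, and I make no claim that random deference is better in small groups.

The results inherit the assumption that defectors do not lead. A mutant who leads like a cooperator but withholds his contribution invades whenever $c/b>1/n$, here as in the earlier models. The dependence of Mark's conclusions on favorable assumptions is examined in "Can status evolve to organize cooperation?" (2026).

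Finally, I have assumed random mixing and independent rounds. Assortative mixing, and negotiations that repair an existing network piece by piece, lie outside the theorems and are the natural next cases.

## 5 Appendix

### 5.1 The critical ratio of the two-level model

Let $X\sim\mathrm{Bin}(n,1/n)$ be the number of leaders. The GRC is $\phi(X)$, where $\phi(0)=0$ and $\phi(x)=\big((n-x)/(n-1)\big)^2$ for $x\ge1$. A defector does best by signaling low, since signaling high only removes him from the leaders' reach. Because
$$\mathbb P\big(\mathrm{Bin}(n-1,1/n)=x\big)=\frac{n-x}{n-1}\,\mathbb P(X=x),$$
we have $H'=\mathbb E[(n-X)\phi(X)]/(n-1)$. Substituting in (2) and passing to the Poisson limit gives
$$n\kappa=\frac{\mathbb E[X\phi(X)]}{\mathbb E\,\phi(X)}\longrightarrow\frac1{1-e^{-1}}.$$

### 5.2 Random deference with many defectors

Suppose there are $k\ge1$ defectors. From a member $v$, follow $v,f(v),f^2(v),\dots$, stopping before the next step would land on a defector or repeat a member. This walk contains everyone who reaches $v$. Each fresh step lands on a defector with probability $k/n$.

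Start walks from three independent uniform members. If one member reaches all three, then the second and third walks both meet the first. So this event has probability at least $\mathbb E(r_{\max}/n)^3$.

The number $q$ of members on the first walk is dominated by a geometric variable, so $\mathbb Eq\le n/k$ and $\mathbb Eq^2\le2n^2/k^2$. The second walk starts on the first with probability $q/n$. It first meets it at step $i\ge1$ with probability at most $(1-k/n)^{i-1}q/n$, at which point $q+i$ members have been exposed. By the same estimates, the third walk meets these with probability at most $2(q+i)/k$. Therefore
$$\mathbb E\Big(\frac{r_{\max}}n\Big)^3\le\frac2k\,\mathbb E\Big[\frac qn\Big(q+\frac{qn}k+\frac{n^2}{k^2}\Big)\Big]\le\frac{10n^2}{k^4}.$$
By (1) and Jensen's inequality, $H_k=O\big(\min(1,\,n^{2/3}k^{-4/3})\big)$. Summing over $k$ gives $\sum_kH_k=O(\sqrt n)$.
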